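# What Is a Pseudo-Synchronization Worth? A Tight Trade-off between Pulls and All-Reduces in PALSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Asynchronous Local SGD (PALSGD) replaces some communication by pseudo-synchronizations, in which a worker moves toward its stale copy of the global model. We ask how many All-Reduce operations one such step replaces. On ill-conditioned strongly convex problems with non-identical shards, the answer is one, up to logarithms and until a floor is reached. With $R$ All-Reduces and $S$ pseudo-synchronizations per worker, optimally tuned PALSGD has worst-case squared error
$$\tilde\Theta\Big(\frac{\zeta^2}{\mu^2}\Big(\frac1{R^2}+\frac1{R+S}\Big)\Big),$$
where $\mu$ is the strong convexity and $\zeta$ measures the disagreement between shards at the optimum. The upper bound is free of the condition number. The lower bound allows unlimited local gradient steps and holds for all sufficiently large numbers of workers. It rests on a five-dimensional convex loss for which $m$ pseudo-synchronizations per round leave the mean outer gradient rotated by an angle of order at least $m^{-1/2}$. As a result, outer Nesterov momentum can safely remember only $\tilde\Theta(m)$ rounds.

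## 1 Introduction

Data-parallel training is often limited by the cost of All-Reduce. Local SGD (Stich, 2019) lowers this cost by communicating once every $H$ steps, and DiLoCo (Douillard et al., 2023) applies Nesterov momentum to the resulting outer gradients. PALSGD (Naganuma et al., 2025) adds a third operation. With probability $p$, a worker skips its gradient step and moves part of the way back to the last global model. We call this pseudo-synchronization a *pull*.

The name suggests that pulls substitute for real synchronizations, but the existing theory does not say at what rate. In the convergence bound of Naganuma et al., the leading terms do not depend on $p$. We determine the rate in the setting where each worker trains on its own fixed shard.

This paper makes three contributions.

- **Exchange rate.** We give upper and lower bounds on the error in terms of the numbers of All-Reduces and pulls. They match up to a factor $\log^2R$ (Theorem 1).
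- **Accelerated convergence.** We analyze PALSGD with random pulls, stochastic gradients and outer Nesterov momentum. Once each worker has taken $\tilde O(\kappa)$ local steps, the bound has no dependence on the condition number $\kappa$ (Theorem 2).
- **Stability threshold.** With too few pulls, outer momentum diverges even on convex losses that share a minimizer. Averaging over more workers does not prevent this (Theorem 3).

## 2 Background

In expectation, pulls add a penalty $\frac\eta2\|y-x\|^2$ to the local loss, where $x$ is the stale global model. For a quadratic loss this describes the mean dynamics exactly: many gentle pulls and a few strong ones give the same mean outer gradient. Their number affects only the variance, which disappears when many independent workers are averaged.

Quadratic models therefore suggest that the number of pulls is irrelevant at scale. We show that this fails for general convex losses. Between two pulls a worker follows a curved path, and the curvature leaves a systematic rotation in the outer gradient.

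## 3 Preliminaries

Worker $k\in\{1,\dots,K\}$ samples from a shard $\mathcal D_k$. The goal is to minimize
$$F=\operatorname{avg}_kF_k,\qquad F_k(x)=\mathbb E_{\xi\sim\mathcal D_k}f(x,\xi),$$
where $\operatorname{avg}_k$ is the average over workers. The minimizer is $x^*$. An instance has *exact gradients* if every gradient step uses $\nabla F_k$.

Over $R$ rounds, a worker takes $T=HR$ local steps. In expectation it makes $m=pH$ pulls per round and $S=mR$ pulls in total. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Related Work

### 4.1 Local SGD and Outer Optimizers

For non-identical data, the analysis of Koloskova et al. (2020) gives a drift term $\tilde O(\kappa\zeta^2/(\mu^2R^2))$ in squared distance. Scaffnew (Mishchenko et al., 2022) removes drift with control variates and uses $\tilde O(\sqrt\kappa)$ rounds. Our bounds remain informative when $R\ll\sqrt\kappa$.

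Khaled et al. (2025) analyze outer acceleration for identical data. Charles and Konečný (2021) treat proximal terms and outer momentum on quadratics. Sharma et al. (2026) give an exact stability criterion for outer Nesterov momentum on random quadratics, where enough workers remove any instability caused by noise.

### 4.2 Proximal Methods

With exact local solves, FedProx (Li et al., 2020) is gradient descent on an average of Moreau envelopes. Accelerating it is an instance of smoothing (Nesterov, 2005), so the order $R^{-2}$ with unlimited pulls is not new. That order also appears in the lower bounds of Arjevani and Shamir (2015) and in the primal-dual method of Lan, Lee and Zhou (2020).

Li and Richtárik (2024) allow inexact solves with relative error of order $1/\kappa$ and no momentum. Our upper bound combines the inexact-oracle viewpoint of Devolder, Glineur and Nesterov (2014) with the idea of treating a coin flip between loss and penalty as SGD (Hanzely and Richtárik, 2020). We know of no earlier result that determines the error as a function of the number of pulls.

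### 4.3 Rotation and Negative Momentum

Charles and Rush (2022) show that the outer gradient need not be a gradient field. Complex eigenvalues are known to obstruct momentum in games (Gidel et al., 2019; Azizian et al., 2020), and Naganuma et al. draw an informal analogy between pulls and negative momentum.

Convex gradient flows can spiral (Bolte and Pauwels, 2022). Our construction borrows the mechanical idea that a closed loop in an internal variable can turn a body with zero angular momentum (Shapere and Wilczek, 1989).

## 5 The Method: PALSGD

We use constant hyperparameters and restart every worker from the global model in each round, as in the analysis of Naganuma et al. The outer optimizer is Nesterov momentum, as in their experiments.

> **Algorithm 1.** Set $s=\alpha/(1-p)$, $\beta=\alpha\eta/p$ and $u_0=u_{-1}=x_0$. In round $r=0,1,\dots$:
>
> 1. Each worker sets $y=x_r$ and repeats the following $H$ times. With probability $p$ it pulls, $y\leftarrow y-\beta(y-x_r)$. Otherwise it draws $\xi\sim\mathcal D_k$ and sets $y\leftarrow y-s\nabla f(y,\xi)$.
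> 2. An All-Reduce computes $\Delta_r$, the average of $x_r-y$ over workers.
> 3. Set $u_{r+1}=x_r-\gamma\Delta_r$ and $x_{r+1}=u_{r+1}+\theta(u_{r+1}-u_r)$.

Hyperparameters are *admissible* if $0<s\le1/L$, $\beta\in[0,1]$, $\gamma>0$ and $p,\theta\in[0,1)$. When $p=0$ we take $\eta=\beta=0$, which gives DiLoCo with inner SGD. The coins may be independent across workers or shared by all of them.

## 6 Theoretical Results

**Assumption 1 (Smoothness and Strong Convexity).** Each $f(\cdot,\xi)$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2 (Gradients at the Optimum).** We have $\operatorname{avg}_k\|\nabla F_k(x^*)\|^2\le\zeta^2$ and $\operatorname{avg}_k\mathbb E_{\mathcal D_k}\|\nabla f(x^*,\xi)\|^2\le\sigma^2$.

For fixed $K,L,\mu,\zeta$, define the best error that can be reached and maintained:
$$\operatorname{Err}(R,S)=\inf_{\text{hyperparameters}}\ \sup_{\text{instances}}\ \sup_{r\ge R}\ \mathbb E\|x_r-x^*\|^2 .$$
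The infimum is over admissible hyperparameters with $pHR\le S$, and $H$ is otherwise unrestricted. The instances have exact gradients and $\|x_0-x^*\|\le\zeta/\mu$. This is the accuracy obtained by averaging the minimizers of the shards.

**Theorem 1 (Exchange Rate).** *For $R\ge2$ and $S\ge0$,*
$$c\,\frac{\zeta^2}{\mu^2}\Big(\frac1{R^2}+\frac1{R+S}\Big)\ \le\ \operatorname{Err}(R,S)\ \le\ C\ln^2\!R\ \frac{\zeta^2}{\mu^2}\Big(\frac1{R^2}+\frac1{R+S}\Big).$$
*The upper bound holds for all $K$ and $\kappa$. The lower bound holds for all $\kappa\ge CR^8$ and $K\ge K_0(R)$.*

Up to logarithms, reaching distance $\epsilon\zeta/\mu$ is therefore equivalent to
$$R+S\gtrsim\epsilon^{-2}\qquad\text{and}\qquad R\gtrsim\epsilon^{-1}.$$
About $\epsilon^{-2}$ synchronizations are needed in total, and only about $\epsilon^{-1}$ of them have to be real. The two sides of Theorem 1 come from the following results, stated formally in Appendix A.1.

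**Theorem 2 (Convergence, Informal).** *If $R$, $m$ and $T/\kappa$ exceed polylogarithmic thresholds, then tuned PALSGD with stochastic gradients satisfies*
$$\mathbb E\|x_R-x^*\|^2\le\tilde O\Big(\frac{\zeta^2}{\mu^2R^2}+\frac{\zeta^2}{\mu^2S}+\frac{\sigma^2}{\mu^2T}\Big).$$

Each term is controlled by one resource: All-Reduces, pulls and local steps, respectively.

**Theorem 3 (Divergence, Informal).** *Suppose $\gamma/(1-\theta)\ge C(1+m)$, and each round is long relative to the largest curvature and short relative to the smallest. Then PALSGD is unstable on five-dimensional strongly convex losses with a common minimizer.*

This threshold is tight up to a logarithm. For large $m$, Lemma 2 gives stability with $\gamma=\frac12$ and $1/(1-\theta)=cm/\ln m$, when $\beta=(\ln m)/m$, $\eta$ is large and $\alpha$ is small.

## 7 Discussion and Conclusion

**Summary of Contributions.** In the worst case, a pull is worth one All-Reduce until the number of pulls reaches $R^2$. Pulls earn this by making outer momentum safe: up to a logarithm, each pull per round permits one more round of momentum memory.

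**Limitations and Future Work.** First, the lower bound concerns Algorithm 1 with constant hyperparameters. We do not prove it for time-varying mixing rates or other outer optimizers.

Second, $K_0(R)$ comes from a compactness argument, and the exponent in $\kappa\ge CR^8$ is not optimized. Some condition on $\kappa$ is necessary, since accelerated gradient descent converges geometrically once $R\gg\sqrt\kappa$.

Third, the noise term in Theorem 2 has no speedup in $K$. Finally, our results do not cover AdamW or non-convex losses.

## Appendix A: Proofs

### A.1 Main Results

Write $\nu=1-\theta$ and $q=1-\alpha\eta=1-p\beta$, and define
$$\mathcal T(\lambda)=\alpha\sum_{j=0}^{H-1}(q-\alpha\lambda)^j,\qquad a=\mu\mathcal T(\mu),\qquad b=L\mathcal T(L).$$
A worker whose loss is a quadratic of curvature $\lambda$ has mean displacement $\mathcal T(\lambda)\nabla F_k(x_r)$. Thus $a$ is the progress per round along the flattest direction.

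**Theorem 2 (Convergence).** *Let $p\le\frac12$, $\ell\ge\ln(2000R)$, $\min(R,m)\ge2000\ell$ and $T\ge C\kappa\ell^2$. Set*
$$\gamma=\frac12,\qquad \nu=\frac{2000\ell}{\min(R,m)},\qquad \eta=\frac{\mu R}{38\nu\ell},\qquad \alpha=\frac{\ell}{\eta H}.$$
*Under Assumptions 1 and 2, for all $r\ge R$,*
$$\mathbb E\|x_r-x^*\|^2\le R^2e^{-\ell}\|x_0-x^*\|^2+\frac{C\ell^2}{\mu^2}\Big(\frac{\zeta^2}{R^2}+\frac{\zeta^2}{S}+\frac{\sigma^2}{T}\Big).$$

**Theorem 3 (Divergence).** *Let the hyperparameters be admissible, with $\gamma\le8$, $\gamma/\nu\ge C(1+m)$ and*
$$a\le \frac{c}{1+m},\qquad \kappa a\ge C(1+m)^6. \tag{1}$$
*For each $K\ge2/a$ there is an exact-gradient instance on $\mathbb R^5$ that satisfies Assumption 1, has all losses minimized at $0$, and has $\|x_0\|=1$, such that:*

- *With shared coins, $\mathbb E\|x_r\|^2$ is unbounded.*
- *With independent coins, for any $R$ and $A$, we have $\sup_{r\ge R}\mathbb E\|x_r\|^2\ge A$ once $K$ exceeds a threshold that depends only on $R$, $A$ and a lower bound for $\gamma a$.*

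If (1) holds and $\gamma>8$, a quadratic loss already causes divergence, by (2) and Lemma 5 below.

Section A.2 fixes notation and Section A.3 states five lemmas. Section A.4 derives the theorems, and Section A.5 proves the lemmas.

### A.2 Basic Definitions

**Quadratics.** For $\lambda\le L$, admissibility gives $q-\alpha\lambda\ge0$. Hence $\mathcal T(\lambda)$ lies between $\frac12$ and $1$ times $\min(\alpha H,1/(\eta+\lambda))$. It follows that
$$a,b\le1,\qquad b\ge\tfrac14\min(\kappa a,1),\qquad LsH\ge\kappa a. \tag{2}$$
The *linear recursion with gain* $h\in\mathbb C$ is
$$\bar u_0=\bar u_{-1}=1,\qquad \bar x_r=\bar u_r+\theta(\bar u_r-\bar u_{r-1}),\qquad \bar u_{r+1}=(1-h)\bar x_r .$$

**Envelopes.** Suppose $\eta\ge\mu$. For upper bounds we may assume that the bound defining $\zeta$ is an equality. Given $x$, let
$$U_k(y)=F_k(y)+\tfrac\eta2\|y-x\|^2,$$
with minimizer $P_k$ and minimum $M_k(x)$. The Moreau envelope $M_k$ is convex and $\eta$-smooth, with gradient $g_k=\eta(x-P_k)$.

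Put $g_k^*=\nabla F_k(x^*)$ and $D_k=F_k(P_k)-F_k(x^*)-\langle g_k^*,P_k-x^*\rangle$. Since $\operatorname{avg}_kg_k^*=0$, expanding the square gives
$$M(x):=\operatorname{avg}_kM_k(x)-F(x^*)+\frac{\zeta^2}{2\eta}=\operatorname{avg}_k\Big[D_k+\frac{\|g_k-g_k^*\|^2}{2\eta}\Big]. \tag{3}$$
We also have $x-x^*=\operatorname{avg}_k[P_k-x^*+(g_k-g_k^*)/\eta]$ and $M_k\le F_k$. Therefore
$$M(x)\ge\frac\mu4\|x-x^*\|^2,\qquad M(x^*)\le\frac{\zeta^2}{2\eta}. \tag{4}$$

**The hard space.** Identify $\mathbb R^5$ with the triples $(z,t,w)\in\mathbb C\times\mathbb R\times\mathbb C$. For an integer $n$, let $d=n^{-2}$ and
$$\Gamma_\psi(z,t,w)=(e^{i\psi}z,\ t,\ e^{in\psi}w).$$

### A.3 Main Technical Lemmas

The first two lemmas give the upper bound.

**Lemma 1 (One Round).** *Let $0<p\le\frac12$, $\eta\ge\mu$, $\gamma=\frac12$ and $\delta:=\max(\beta,2\alpha L,q^H)\le\frac12$. Put $h=(1-q^H)/(2\eta)$. For a round started at $x$, with $u^+=x-\gamma\Delta$, and for every $v$,*
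$$\mathbb EM(u^+)\le M(v)+\frac{\|x-v\|^2-\mathbb E\|u^+-v\|^2}{2h}+204\,\delta M(x)+68\Big(\frac{\delta\zeta^2}{\eta}+\alpha\sigma^2\Big).$$

**Lemma 2 (Outer Loop).** *If in addition $\delta\le\nu/2000$ and $\eta\ge\mu/\nu^2$, then*
$$\mathbb E\|x_r-x^*\|^2\le\frac8{\nu^2}\exp\Big(-\frac{\mu r}{38\nu\eta}\Big)\|x_0-x^*\|^2+C\Big(\frac{\zeta^2}{\mu\eta}+\frac{\alpha\sigma^2}{\mu\nu}\Big).$$

The next lemma constructs a convex function whose gradient flow turns $z$ by about $d^{3/2}$ within distance $O(d)$ of its set of minimizers.

**Lemma 3 (A Twisting Flow).** *There is an absolute constant $n_0$ such that for each $n\ge n_0$ the following exist:*

- *a convex, positively homogeneous, $C$-Lipschitz, $\Gamma$-invariant function $\Phi\ge0$ on $\mathbb R^5$;*
- *numbers $\omega\in\mathbb C$ and $\omega'\in\mathbb R$ with $|\omega-1|+|\omega'-1|\le Cd\le\frac1{10}$ and $cd^{3/2}\le\arg\omega\le Cd^{3/2}$.*

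*They have this property. Let $y=(z,t,0)\ne0$ satisfy $t\ge0$ and $|z|-t\ge2d(|z|+t)$. Then*
$$Q(y):=\frac{|z|+t}2\Big(\omega\frac z{|z|},\ \omega',\ 0\Big)$$
*is a zero of $\Phi$, and the subgradient flow $Y$ of $\frac12\Phi^2$ started at $y$ satisfies $\|Y(\tau)-Q(y)\|\le Ce^{-\tau}\|y\|$.*

When $d$ is a small multiple of $\beta$, every pull sends the worker through the twist again. About $1/\beta$ twists accumulate, for a total angle of about $\sqrt\beta$.

**Lemma 4 (Residual Rotation).** *Under (1), there are losses $f_\pm$ satisfying Assumption 1 and minimized at $0$ with the following property. If two workers with these losses start at $(z,0,0)$ and use the same coins, their average displacement is $(\hat\lambda z,0,0)$, where $\hat\lambda\in\mathbb C$ depends only on the coins. Its mean $\lambda_1$ satisfies*
$$\operatorname{Re}\lambda_1\ge\tfrac14,\qquad|\lambda_1|\le2,\qquad|\operatorname{Im}\lambda_1|\ge c/\sqrt{1+m}.$$

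**Lemma 5 (Unstable Gains).** *Let $\theta\in[0,1]$. The linear recursion is unbounded if $h>2$ is real, or if $h\neq0$ and*
$$2\nu\le|h|\le10^{-3}\big(\operatorname{Im}h/|h|\big)^2. \tag{5}$$

### A.4 Proofs of the Theorems

**Proof of Theorem 2.** The stated choices give $\beta=\ell/m$, $q^H\le e^{-\ell}$ and $2\alpha L=76\nu\kappa\ell^2/T$. All three are at most $\nu/2000$. Also $\eta\nu^2\ge\mu$ and $8/\nu^2\le R^2$. Substituting into Lemma 2 gives the claim. ∎

**Proof of Theorem 3.** Let $\pi_0=\max(a,8\nu/\gamma)\le\frac12$. Choose a fraction $\pi\in[\pi_0,2\pi_0]$ such that $\pi K$ is an even integer. Give each of $f_+$ and $f_-$ to $\pi K/2$ workers, give $\frac\mu2\|\cdot\|^2$ to the rest, and start at $(1,0,0)$.

On the plane $t=w=0$, the mean outer gradient is multiplication by $\lambda=(1-\pi)a+\pi\lambda_1$. By Lemma 4, $\pi/4\le|\lambda|\le3\pi$. Hence $h=\gamma\lambda$ satisfies
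$$\max(2\nu,\gamma a/4)\le|h|\le48\max(a,\nu),\qquad \frac{|\operatorname{Im}h|}{|h|}\ge \frac{c}{\sqrt{1+m}} .$$
The hypotheses make $a$ and $\nu$ small multiples of $1/(1+m)$. So (5) holds, and the linear recursion $\bar x_r$ is unbounded.

With shared coins, the plane is invariant and the multiplier of each round is independent of the past. Thus $\mathbb Ex_r=(\bar x_r,0,0)$, which proves the first claim.

With independent coins, the map $x\mapsto\Delta(x)$ is $2$-Lipschitz for every outcome, because local steps are nonexpansive. At $(\bar x_r,0,0)$ it has mean $(\lambda\bar x_r,0,0)$ and variance at most $4|\bar x_r|^2/K$. Since $\gamma\le8$, induction gives
$$\mathbb E\|x_r-(\bar x_r,0,0)\|^2\le C^r/K.$$
The pairs $(h,\nu)$ that satisfy (5), with $\nu\geq 0$ and $|h|$ above a given positive number, form a compact set. At each such pair, some $r\ge R$ has $|\bar x_r|>\sqrt A+1$, and this condition is open. A finite subcover bounds the required $r$ by some $r_0$. Any $K\ge C^{r_0}$ then suffices. ∎

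**Proof of Theorem 1, upper bound.** Let $\ell=4\ln(2000R)$ and $m=S/R$. If $\min(R,m)\ge2000\ell$, apply Theorem 2 with $H$ large, $p=m/H$ and $\sigma=\zeta$.

Otherwise take $p=\theta=0$ and $\gamma=1$, and put $\tau=sH$. The standard bound for gradient descent gives, for the final iterate $y$ of worker $k$,
$$2\tau(F_k(y)-F_k(x^*))\le\|x_r-x^*\|^2-\|y-x^*\|^2.$$
Using strong convexity and completing the square,
$$(1+\mu\tau)\Big\|y-x^*+\frac{\tau g_k^*}{1+\mu\tau}\Big\|^2\le\|x_r-x^*\|^2+\tau^2\|g_k^*\|^2 .$$
Average over $k$, apply Jensen's inequality and iterate. This yields
$$\|x_r-x^*\|^2\le(1+\mu\tau)^{-r}\|x_0-x^*\|^2+\tau\zeta^2/\mu.$$
With $\mu\tau=2\ln R/R$, the error for $r\ge R$ is at most $C\zeta^2\ln R/(\mu^2R)$. This suffices because $\min(R,m)<2000\ell$. ∎

**Proof of Theorem 1, lower bound.** Rescale so that $\mu=\zeta=1$. Fix admissible hyperparameters with $m\le S/R$, and let $E$ be their worst-case error. We may assume $E<\frac14$.

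*Step 1: stability on a quadratic.* Give every worker $\frac L2x^2$ and start at $1$. The mean follows the linear recursion with gain $\gamma b$. Lemma 5 gives $\gamma b\le2$, so (2) gives $\gamma\min(\kappa a,1)\le8$.

*Step 2: progress.* Give every worker $\frac12x^2$, so that the gain is $h=\gamma a$. The velocity $v_r=\bar u_{r-1}-\bar u_r$ satisfies
$$v_{r+1}=\theta v_r+h\bar x_r,\qquad \bar x_r=1-\sum_{j\le r}v_j-\theta v_r.$$
If $h\min(R,1/\nu)\le1/(4R)$, induction gives $0\le v_r\le1/(4R)$ and $\bar x_r\in[\frac12,1]$ for all $r\le R$. This contradicts $E<\frac14$. Hence
$$\gamma a>\frac{\max(\nu,1/R)}{4R}. \tag{6}$$
Since $\kappa\ge64R^2$, we get $\gamma\kappa a>8$. Step 1 now yields $\gamma\le8$, so $a>1/(32R^2)$ and $\kappa a\ge2$.

*Step 3: bias.* For $K\ge128R^2$, choose $\pi\in[a/4,a/2]$ with $\pi K$ an integer. Give $\pi K$ workers the loss $\frac L2x^2+\sqrt{(1-\pi)/\pi}\,x$. Give the others $\frac12x^2-\sqrt{\pi/(1-\pi)}\,x$. Then $x^*=0$, Assumption 2 holds, and the mean outer gradient at $x$ is
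$$\big(\pi b+(1-\pi)a\big)x-(a-b/\kappa)\sqrt{\pi(1-\pi)}.$$
Its zero $x_\infty$ is at least $\frac14\sqrt{\pi(1-\pi)}$.

The sequences $\mathbb Ex_r$ and $\mathbb Eu_r$ are bounded, and $\gamma\Delta_r=u_r-u_{r+1}+\theta(u_r-u_{r-1})$ telescopes. So the Cesàro means of $\mathbb Ex_r$ tend to $x_\infty$. Consequently
$$E\ge x_\infty^2\ge a/128\ge c/R^2 .$$
If $m\ge R$, then $S\ge R^2$ and we are done.

*Step 4: rotation.* Let $m<R$, and suppose that $a\le c'/(R(1+m))$ for a small constant $c'$. Then (6) gives $\gamma/\nu\ge(1+m)/(4c')$. Condition (1) holds because $\kappa a\ge\kappa/(32R^2)$ and $\kappa\ge CR^8$.

Since $\gamma a\ge1/(4R^2)$, Theorem 3 gives $E\ge1$ for $K\ge K_0(R)$, a contradiction. Thus $a>c'/(R+S)$, and Step 3 completes the proof. ∎

### A.5 Proofs of the Main Technical Lemmas

#### A.5.1 Proof of Lemma 1

Write the local steps of worker $k$ as $y_{j+1}=y_j-\alpha G(y_j)$. Here $G(y)=\frac\eta p(y-x)$ with probability $p$, and $G(y)=\frac1{1-p}\nabla f(y,\xi)$ otherwise. Then $\mathbb EG=\nabla U_k$, and each realization of $G$ is the gradient of a convex $(\delta/\alpha)$-smooth function. With $V_k=\mathbb E\|G(P_k)\|^2$, cocoercivity gives
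$$\tfrac\alpha2\,\mathbb E\|G(y)\|^2\le U_k(y)-M_k(x)+\alpha V_k. \tag{7}$$

Let $e_k=q^H\|g_k\|^2/\eta+\alpha V_k$ and $\bar e=\operatorname{avg}_ke_k$. By (3) and cocoercivity,
$$\operatorname{avg}_k\|g_k\|^2\le4\eta M(x)+2\zeta^2,\qquad \operatorname{avg}_k\mathbb E\|\nabla f(P_k,\xi)\|^2\le4LM(x)+2\sigma^2.$$
Since $V_k\le\|g_k\|^2/p+2\mathbb E\|\nabla f(P_k,\xi)\|^2$, it follows that
$$\bar e\le12\delta M(x)+4\delta\zeta^2/\eta+4\alpha\sigma^2. \tag{8}$$

*Distance to the envelope gradient.* Strong convexity of $U_k$ and (7) give
$$\mathbb E\|y_{j+1}-P_k\|^2\le q\,\mathbb E\|y_j-P_k\|^2+2\alpha^2V_k.$$
Hence $\eta^2\mathbb E\|y_H-P_k\|^2\le q^H\|g_k\|^2+2\alpha\eta V_k$. Put $\hat g_k=\eta(x-y_H)/(1-q^H)$. Then $(1-q^H)(\hat g_k-g_k)=\eta(P_k-y_H)+q^Hg_k$, so
$$\mathbb E\|\hat g_k-g_k\|^2\le16\eta e_k. \tag{9}$$

*A lower model.* The weights $w_j=\alpha\eta q^{H-1-j}/(1-q^H)$, for $0\le j<H$, sum to one. Unrolling the recursion for $\mathbb Ey_j$ gives
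$$\bar g_k:=\mathbb E\hat g_k=\sum_jw_j\,\mathbb E\nabla F_k(y_j).$$
Let $\rho_j=\mathbb E\|y_j-x\|^2$. Expanding $\rho_{j+1}$ and using (7),
$$\begin{aligned}\mathbb E[F_k(y_j)+\langle\nabla F_k(y_j),x-y_j\rangle]&=\mathbb EU_k(y_j)-\tfrac\alpha2\mathbb E\|G(y_j)\|^2+\frac{\rho_{j+1}-q\rho_j}{2\alpha}\\&\ge M_k(x)-\alpha V_k+\frac{\rho_{j+1}-q\rho_j}{2\alpha}.\end{aligned}$$
With weights $w_j$, the last terms telescope to $\eta\rho_H/(2(1-q^H))\ge(1-q^H)\|\bar g_k\|^2/(2\eta)$. By convexity, for every $y$,
$$F_k(y)\ge M_k(x)-\alpha V_k+\frac{1-q^H}{2\eta}\|\bar g_k\|^2+\langle\bar g_k,y-x\rangle .$$
Add $\frac\eta2\|y-v\|^2$ and minimize both sides over $y$. By (9), $\alpha V_k+q^H\|\bar g_k\|^2/(2\eta)\le9e_k$, so
$$M_k(v)\ge M_k(x)+\langle\bar g_k,v-x\rangle-9e_k. \tag{10}$$

*The outer step.* We have $u^+=x-h\hat g$ with $\hat g=\operatorname{avg}_k\hat g_k$. Smoothness and $\eta h\le\frac12$ give
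$$M(u^+)\le M(x)-\tfrac h2\|\hat g\|^2+h\|\hat g-\nabla M(x)\|^2.$$
By (9) and Jensen's inequality, the last term has mean at most $8\bar e$. Combining this with (10) gives the stated inequality with error $17\bar e$. Now apply (8). ∎

#### A.5.2 Proof of Lemma 2

Let $d_r=u_r-u_{r-1}$ and $z_r=\nu(u_r-x^*)+\theta d_r$. Define
$$\mathcal E_r=M(u_r)+\frac{\|d_r\|^2}{2h},\qquad\Psi_r=\mathcal E_r+M(u_r)+\frac{\|z_r\|^2}{2h}.$$
Since $M$ is nonnegative and $\eta$-smooth, $M(x)\le2M(x')+\eta\|x-x'\|^2$ for all $x,x'$. In particular, $M(x_r)\le2\mathcal E_r$.

Condition on the past, and apply Lemma 1 once with $v=u_r$ and once with $v=\theta u_r+\nu x^*$. For the second choice, $x_r-v=z_r$ and $u_{r+1}-v=z_{r+1}$. Adding the two inequalities and using convexity, (4) and $\delta\le\nu/2000$, we obtain
$$\mathbb E\Psi_{r+1}\le\Psi_r-\tfrac\nu2\mathcal E_r+\nu\zeta^2/\eta+136\alpha\sigma^2 .$$
By (4) and $h\ge1/(4\eta)$,
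$$\Psi_r\le(3+16\nu^2\eta/\mu)\,\mathcal E_r\le19\nu^2\eta\,\mathcal E_r/\mu.$$
So $\mathbb E\Psi_r$ contracts at rate $\mu/(38\nu\eta)$, up to the additive terms.

Finally, $\Psi_0\le2\zeta^2/\eta+4\eta\|x_0-x^*\|^2$. The identity $\nu(x_r-x^*)=z_r-\theta^2d_r$ gives $\|x_r-x^*\|^2\le2\Psi_r/(\eta\nu^2)$. Unrolling the recursion and using $\eta\nu^2\ge\mu$ proves the lemma. ∎

#### A.5.3 Proof of Lemma 3

We prescribe a polygonal path and then build a convex function whose flow follows it. Let $\varepsilon$ be a small absolute constant and let $n\ge\varepsilon^{-2}$. The constants in $O(\cdot)$ depend on neither $\varepsilon$ nor $n$.

*The path.* Set $Y_0=(1+2d,1-2d,0)$, $v_0=(A_0,-1,B_0)=(1,-1,0)$, $G_0=5v_0$ and $\Phi_0=\langle G_0,Y_0\rangle=20d$. Let
$$(B_1,B_2,B_3,B_4)=\varepsilon(-1,\ 1+i,\ -i,\ 0).$$
For $j=1,\dots,4$, define $v_j=(A_j,-1,B_j)$ and
$$G_j=(5-j)v_j,\qquad Y_j=(z_j,t_j,w_j)=Y_{j-1}-d_jv_j,\qquad\Phi_j=\langle G_j,Y_j\rangle .$$
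Here $d_1=d_2=d_3=d$, and $d_4$ is chosen so that $\Phi_4=0$. The number $A_j\in\mathbb C$ is determined by
$$\langle G_j,Y_{j-1}\rangle=\Phi_{j-1},\qquad\operatorname{Im}(A_j\bar z_{j-1})+n\operatorname{Im}(B_j\bar w_{j-1})=0. \tag{11}$$
The second equation remains true with $(z_j,w_j)$ in place of $(z_{j-1},w_{j-1})$.

The coordinate $w$ traces the closed loop $0,\ \varepsilon d,\ -i\varepsilon d,\ 0,\ 0$. By induction on $j$,
$$z_j,t_j=1+O(d),\qquad \Phi_j=O(d),\qquad A_j=1+O(\varepsilon^2\sqrt d).$$
Hence $\langle v_j,v_k\rangle=2+O(\varepsilon^2)$ for all $j,k$. In particular $\Phi_3=20d-18d+O(\varepsilon^2d)$, so $d_4=d(1+O(\varepsilon^2))$ and every $\Phi_j\ge0$.

By (11), $\operatorname{Im}(z_j\bar z_{j-1})=nd_j\operatorname{Im}(B_j\bar w_{j-1})$. This equals $\varepsilon^2d^{3/2}$ for $j=2$ and vanishes otherwise. So $\omega=z_4$ and $\omega'=t_4$ satisfy the stated bounds.

*The function.* Define
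$$\Phi(y)=\max\Big\{0,\ \max_{0\le j\le4}\max_\psi\langle\Gamma_\psi G_j,y\rangle\Big\}.$$
It is convex, positively homogeneous, Lipschitz and $\Gamma$-invariant. We claim that $\Phi(Y_l)=\Phi_l$ for each $l$.

Fix $j$ and $l$. Put $P=A_j\bar z_l=1+O(\varepsilon^2\sqrt d)$ and $W=B_j\bar w_l$, so that $|W|\le2\varepsilon^2d$. Then
$$\langle\Gamma_\psi v_j-v_j,Y_l\rangle=\operatorname{Re}\big[(e^{i\psi}-1)P+(e^{in\psi}-1)W\big]. \tag{12}$$

If $j\in\{l,l+1\}$, then $\langle G_j,Y_l\rangle=\Phi_l$ and $\operatorname{Im}P=-n\operatorname{Im}W$. For $|\psi|\le\pi$, expression (12) equals
$$-\operatorname{Re}P\,(1-\cos\psi)-\operatorname{Re}W\,(1-\cos n\psi)+\operatorname{Im}W\,(n\sin\psi-\sin n\psi).$$
We have $1-\cos\psi\ge\psi^2/5$, $1-\cos n\psi\le n^2\psi^2/2$ and $|n\sin\psi-\sin n\psi|\le n^2\psi^2$. So the expression is at most $\psi^2(3\varepsilon^2-\operatorname{Re}P/5)\le0$.

For any other $j$, expression (12) is at most $|P|-\operatorname{Re}P+2|W|=O(\varepsilon^2d)$. On the other hand,
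$$\Phi_l-\langle G_j,Y_l\rangle=\begin{cases}\sum_{k=j+1}^{l}d_k\langle G_j-G_k,v_k\rangle,&j<l,\\[2pt]\sum_{k=l+1}^{j-1}d_k\langle G_k-G_j,v_k\rangle,&j>l+1.\end{cases}$$
Each summand is $d_k(2|j-k|+O(\varepsilon^2))\ge d$. This proves the claim for small $\varepsilon$.

*The flow.* The function $\Phi$ dominates $\langle G_j,\cdot\rangle$ and agrees with it at $Y_{j-1}$ and $Y_j$. By convexity, $G_j\in\partial\Phi$ along the whole segment between them. Also $\Phi(v_0)=10=\langle G_0,v_0\rangle$, so subadditivity gives $G_0\in\partial\Phi$ along the ray $Y_0+\mathbb R_+v_0$.

From any point of this ray, the flow $\dot Y=-\Phi(Y)G_j$ therefore follows the path toward $Y_4$. Since $\|G_j\|\ge1$, the value $\Phi(Y)$ decays at least as fast as $e^{-\tau}$ and bounds the remaining length of the path. Every $y$ in the statement is a rotated positive multiple of a point on the ray, which completes the proof. ∎

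#### A.5.4 Proof of Lemma 4

Let $x=(1,0,0)$, and let $N$ be the number of pulls in the round. We first define an ideal output $Z$, in which the flow runs to completion, and then approximate it. The flow does not increase norms, so all points below lie in the unit ball.

*Step 1: weak pulls.* Let $c_0=\operatorname{Im}\omega/8$, evaluated at $n=n_0$. If $\beta m\le c_0$, take $n=n_0$ and $Z=Q(x)$. Its first coordinate is $\omega/2$, which has imaginary part $4c_0$ and real part at most $0.55$.

*Step 2: strong pulls.* If $\beta m>c_0$, take $n=\lceil C_1/\sqrt\beta\rceil$ for a large constant $C_1$. Define
$$Z_0=Q(x),\qquad Z_{j+1}=Q\big((1-\beta)Z_j+\beta x\big),\qquad Z=Z_N.$$
Write $\chi=\arg\omega$. We show by induction that these points are well defined and have the form
$$Z_j=\rho_j(|\omega|e^{i\phi_j},\ \omega',\ 0),\qquad \rho_j\in[0.4,0.6],\qquad 0\le\phi_j\le2\chi/\beta\le\sqrt d .$$
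This holds for $j=0$, with $\rho_0=\frac12$ and $\phi_0=\chi$.

After a pull, the point $(z',t',0)$ has
$$|z'|=(1-\beta)\rho_j+\beta+O(d),\qquad t'=(1-\beta)\rho_j+O(d),\qquad t'\ge0.$$
Because $d\le\beta/C_1^2$, it lies in the domain of $Q$, and $\rho_{j+1}=(1-\beta)\rho_j+\beta/2+O(d)$ stays in $[0.4,0.6]$.

Next, $|z'|\in[\frac13,1]$, $\arg z'\in[0,\phi_j]$ and $\sin(\phi_j-\arg z')=\beta\sin\phi_j/|z'|$. These give
$$(1-5\beta)_+\,\phi_j+\chi\ \le\ \phi_{j+1}\ \le\ (1-\beta/2)\,\phi_j+\chi .$$
The upper bound closes the induction. The lower bound gives $\phi_N\ge\frac\chi{5\beta}\big(1-(1-\beta)^{N+1}\big)$. Since $\mathbb E(1-\beta)^N\le e^{-\beta m}\le e^{-c_0}$, we obtain
$$\mathbb E\phi_N\ge c\sqrt\beta\ge c/\sqrt{1+m}.$$
So the first coordinate of $\mathbb EZ$ has imaginary part at least $c/\sqrt{1+m}$ and real part at most $\frac23$.

*Step 3: smooth losses and finite steps.* Put $\epsilon_1=c_1(1+m)^{-3/2}$ for a small constant $c_1$. Let $\Lambda=L\epsilon_1^2/\ln(1/\epsilon_1)$ and $\tau_0=\ln(1/\epsilon_1)/\Lambda$. Define
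$$\varphi(y)=\min_v\Big\{\frac\Lambda2\Phi(v)^2+\frac L4\|v-y\|^2\Big\},$$
$$f_+=\varphi+\tfrac\mu2\|\cdot\|^2,\qquad f_-(z,t,w)=f_+(z,-t,-w).$$
The function $\varphi$ is convex and $L/2$-smooth, and (1) gives $\kappa\ge2$. So $f_\pm$ satisfy Assumption 1.

Both losses are $\Gamma$-invariant and positively homogeneous of degree two. Together with the reflection, this gives the form $(\hat\lambda z,0,0)$. Here $1-\hat\lambda$ is the first coordinate of the output of a worker with loss $f_+$ started at $x$. In particular $|\hat\lambda|\le2$.

Run gradient descent on $\varphi$ from a point $y$ in the unit ball and in the domain of $Q$. Let $y(\tau)$ be its linear interpolation, with each step lasting time $s$. Its velocity is $-g$, where $g$ is a subgradient of $\frac\Lambda2\Phi^2$ at a point within $2\|g\|/L$ of $y(\tau)$.

All such subgradients on the unit ball have norm at most $C\Lambda$. Monotonicity of the subdifferential therefore gives
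$$\frac{\mathrm d}{\mathrm d\tau}\|y(\tau)-Y(\Lambda\tau)\|^2\le C\Lambda^2/L .$$
By Lemma 3, after $j_0=\lceil\tau_0/s\rceil\le2\tau_0/s$ steps the iterate is within $C\epsilon_1$ of $Q(y)$. Further gradient steps do not increase this distance, because $Q(y)$ minimizes $\varphi$.

*Step 4: random pull times.* The pulls split the round into $N+1$ runs of gradient steps. Let $\mathcal B$ be the event that some run has fewer than $j_0$ steps. By (2),
$$j_0/H\le 2L\tau_0/(\kappa a),\qquad L\tau_0\le C'(1+m)^{7/2},$$
where $C'$ depends only on $c_1$. For a large enough constant in (1), we have $j_0\le H$. The event $\mathcal B$ then requires a pull within $j_0$ steps of the start, of the end, or of another pull. Hence
$$\Pr(\mathcal B)\le(2+m)pj_0\le(1+m)^2j_0/H\le c_1/\sqrt{1+m}.$$

Outside $\mathcal B$, nonexpansiveness of the local steps bounds the distance between $Z$ and the output of a worker with loss $\varphi$.

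- In the case of Step 2, this distance is at most $C\epsilon_1(N+1)$.
- In the case of Step 1, it is at most $C\epsilon_1+2\beta N$, since a pull moves the iterate by at most $2\beta$. The mean of $2\beta N$ is at most $2c_0$, which is half of the imaginary part found there.

*Step 5: strong convexity.* Couple workers with losses $f_+$ and $\varphi$ through the same coins. Their mean distance after $j$ steps satisfies $e_{j+1}\le(q-\alpha\mu)e_j+\alpha\mu$, so $e_H\le a$.

Apart from the term $2c_0$ just discussed, the mean output for $f_+$ is therefore within $Cc_1/\sqrt{1+m}+a$ of $\mathbb EZ$. Choose $c_1$ small, and then choose the constants in (1). The bounds on $\lambda_1$ follow from Steps 1 and 2. ∎

#### A.5.5 Proof of Lemma 5

Let $\varrho_1,\varrho_2$ be the roots of
$$\varrho^2-(1-h)\big((1+\theta)\varrho-\theta\big).$$
Neither root equals $1$, and $\bar u_r-\varrho_2\bar u_{r-1}=\varrho_1^r(1-\varrho_2)$. So it suffices to find a root outside the closed unit disc. For real $h>2$, the polynomial is negative at $-1$, which gives such a root.

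Under (5), substitute $y=\varrho/(\varrho-1)$. Then $|\varrho|\le1$ if and only if $\operatorname{Re}y\le\frac12$, and the equation becomes
$$y^2+(1/h-1)(\nu y+\theta)=0 .$$
Its roots satisfy $|y_1+y_2|\le2\nu/|h|\le1$ and $|y_1y_2|\le2/|h|$. Hence $|y_1|,|y_2|\le2/\sqrt{|h|}$.

If both real parts were at most $\frac12$, both would lie in $[-\frac32,\frac12]$. This would give $|\operatorname{Im}(y_1y_2)|\le6/\sqrt{|h|}$. But (5) implies $\theta\ge\frac12$ and
$$|\operatorname{Im}(y_1y_2)|=\frac{\theta\,|\operatorname{Im}h|}{|h|^2}\ge\frac{15}{\sqrt{|h|}},$$
a contradiction. ∎
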